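# A sharp threshold for reaching consistent Nash equilibrium in moment-matching GANs for stationary Gaussian processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A moment-matching GAN can estimate a stationary Gaussian process of length $d$ from finitely many samples. Zhang (2022) showed that a convolutional discriminator gives this game a consistent Nash equilibrium, and observed numerically that gradient descent-ascent finds it. We prove global convergence and determine the exact number $m$ of discriminator features it requires. Suppose that the discriminator's step size, relative to the generator's, tends to zero and is square integrable. From almost every initialization, the dynamics then converge exponentially fast, and the limit is a consistent Nash equilibrium if and only if $m\ge\lfloor d/2\rfloor+1$. For equal step sizes and random initialization, a number of features linear in $d$ suffices. We also characterize the quadratic discriminators which identify the covariance and almost surely admit a Nash equilibrium.

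## 1 Introduction

A Generative Adversarial Network (GAN) is trained by letting two players follow the gradients of one objective in opposite directions (Goodfellow et al., 2014). For this to be a sound estimation method, the game should have an equilibrium near the true distribution, and training should select it. Even the first property can fail (Farnia and Ozdaglar, 2020).

Zhang (2022) examined these questions for stationary Gaussian processes by comparing three quadratic discriminators. Only the convolutional one, whose features are translation invariant, yields a consistent Nash equilibrium. The uniqueness theorem of that paper takes $m=d$ features. It states that an equilibrium is a consistent Nash equilibrium if the discriminator filters have no spectral zero and their squared Fourier moduli form a basis of $\mathbb R^d$. This is an assumption on the outcome of training, and the convergence of gradient descent-ascent (GDA) was studied only by simulation.

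Our main contribution is to remove the assumption on the outcome and to find the optimal number of features. Let $K=\lfloor d/2\rfloor+1$.

- **Global convergence.** For a vanishing, square-integrable step-size ratio, GDA converges exponentially from almost every initialization. The limit is a consistent Nash equilibrium if $m\ge K$. It is neither Nash nor consistent if $m<K$ (Theorem 3 and Corollary 1). No smallness condition is placed on the initial error or on the initial ratio.
- **Equal step sizes.** A number of random filters linear in $d$ gives exponential convergence with high probability, and this order is optimal (Theorem 4).
- **Existence and uniqueness.** We replace the comparison of three examples by a necessary and sufficient condition for existence (Theorem 1). We also show that $K$ is the exact number of features for which linear stability singles out the Nash equilibria (Theorem 2).

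Local stability of GAN training has been studied by Nagarajan and Kolter (2017), by Wang et al. (2019) for MMD GANs, and by Bond and Doğan (2026) for a high-dimensional model with a quadratic discriminator. Global results cover other objectives, including linear-quadratic GANs (Feizi et al., 2020) and hidden convex-concave games (Flokas et al., 2021). Our Lyapunov function has the form used in the latter work. However, our objective is convex in the hidden variables of the *maximizing* player, and it has a continuum of non-Nash equilibria with zero loss. The main difficulty is to prove that the learned features do not lose rank in the limit.

Section 2 sets up the game. Section 3 treats existence and uniqueness, and Section 4 treats convergence. Section 5 states what remains open. The longer proofs are in the appendices.

**Notations:** $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\circ$ is the entrywise product. We write $\widehat x(\omega)=\sum_{u=0}^{d-1}x(u)e^{-i\omega u}$, and $\star$ for circular convolution. Positive constants $c,C$ may change from line to line.

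## 2 Preliminaries

### 2.1 Moment-matching GANs and their equilibria

We use the model of Zhang (2022). The generator is $g_\alpha(Z)=\alpha\star Z$, with $\alpha\in\mathbb R^d$ and $Z\sim\mathcal N(0,I_d)$. The data are $X=\bar\alpha\star\bar Z$, where $\bar Z$ is an independent copy of $Z$. Let $\mathcal A_0$ be the set of filters with a vanishing Fourier coefficient. We assume throughout that $\bar\alpha\notin\mathcal A_0$.

Given a discriminator $f_\beta:\mathbb R^d\to\mathbb R^m$, the player $\alpha$ minimizes and the player $\beta$ maximizes
$$V_n(\alpha,\beta)=\|\mathbb E_nf_\beta(X)-\mathbb E_nf_\beta(g_\alpha(Z))\|^2,$$
where $\mathbb E_n$ averages over $n$ i.i.d. samples. An *equilibrium* is a critical point of $V_n$. A *Nash equilibrium* is a pair $(\alpha^\bullet,\beta^\bullet)$ such that
$$V_n(\alpha^\bullet,\beta)\le V_n(\alpha^\bullet,\beta^\bullet)\le V_n(\alpha,\beta^\bullet)\quad\text{for all }\alpha,\beta.$$
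Write $\Sigma_\alpha$ for the covariance of $g_\alpha(Z)$, and $\Sigma=\Sigma_{\bar\alpha}$. A sequence $(\alpha_n,\beta_n)$ is *consistent* if $\|\Sigma_{\alpha_n}-\Sigma\|\to0$ in probability.

### 2.2 Stationary Gaussian processes

For $0\le k<K$, let $\omega_k=2\pi k/d$. Let $E_k$ be the space of real signals whose Fourier transform is supported on $\{\pm\omega_k\}$. Denote its dimension by $d_k\in\{1,2\}$ and its orthogonal projector by $\Pi_k$. Then
$$\|\Pi_kx\|^2=\frac{d_k}{d}|\widehat x(\omega_k)|^2,\qquad \Sigma_\alpha=\sum_k|\widehat\alpha(\omega_k)|^2\,\Pi_k .$$
Define
$$p_k=\mathbb E_n|\widehat X(\omega_k)|^2,\quad q_k=\frac d{d_k}\mathbb E_n|\widehat Z(\omega_k)|^2,\quad a_k=\|\Pi_k\alpha\|^2,\quad h_k=p_k-q_ka_k .$$
Almost surely, all $p_k$ and $q_k$ are positive. The vector $h$ is the mismatch between the empirical spectra of the data and of the generator.

On the set $\mathcal A_n=\{\alpha:h=0\}$ we have $|\widehat\alpha|^2=\mathbb E_n|\widehat X|^2/\mathbb E_n|\widehat Z|^2$. All its elements therefore have the same covariance. By the law of large numbers, every sequence $\alpha_n\in\mathcal A_n$ is consistent (Zhang, 2022, Proposition 2).

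### 2.3 Gradient descent-ascent

Let $\tau:[0,\infty)\to[0,\infty)$ be continuous and bounded, and set $\bar\tau=\sup\tau$. Continuous-time GDA with step-size ratio $\tau$ is
$$\dot\alpha=-\tfrac18\nabla_\alpha V_n,\qquad \dot\beta=\tfrac18\tau(t)\nabla_\beta V_n.\tag{1}$$
The factor $1/8$ only fixes the unit of time. Discrete-time GDA with step $\eta$ is the explicit Euler scheme for (1).

For constant $\tau>0$, an equilibrium is *linearly stable* if the linearization of (1) there has no eigenvalue with positive real part.

## 3 Existence and uniqueness of consistent Nash equilibrium

### 3.1 Quadratic discriminators

Consider
$$f_\beta(x)=(x^\top Q_\ell x)_{\ell<m},\qquad \beta=(Q_\ell)_{\ell<m}\in\mathcal Q^m,$$
where $\mathcal Q$ is a set of real symmetric matrices closed under multiplication by positive scalars. This includes the complex and convolutional discriminators of Zhang (2022). Let $\mathcal L=\operatorname{span}\mathcal Q$. We call $\mathcal Q$ *identifying* if the moments $\operatorname{tr}(Q\Sigma_\alpha)$, $Q\in\mathcal Q$, determine $\Sigma_\alpha$.

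By homogeneity, $V_n(\alpha,\cdot)$ is bounded above only if it vanishes identically. Since $V_n\ge0$, it follows that
$$(\alpha,\beta)\text{ is a Nash equilibrium}\iff V_n(\alpha,\cdot)\equiv0.\tag{2}$$

**Theorem 1.** *Let $\mathcal Q$ be identifying and $m\ge1$. The following are equivalent.*

1. *For some $n\ge d$, $V_n$ almost surely has a Nash equilibrium.*
2. *$\mathcal L$ has a basis $(Q_k)_{k<K}$ in which each $Q_k$ is positive semidefinite with range contained in $E_k$.*
3. *For every $n\geq 1$, $V_n$ almost surely has a Nash equilibrium, and every sequence of Nash equilibria is consistent.*

*If $\mathcal L$ is stable under conjugation by the cyclic shift, these conditions hold if and only if every feature is translation invariant.*

The proof is in Appendix A. Thus, among identifying families closed under translation, invariance of the features is necessary as well as sufficient. The only possible span is that of the convolutional discriminator, to which we now turn.

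### 3.2 Convolutional discriminator

Consider
$$f_\beta(x)=(\|x\star\beta_\ell\|^2)_{\ell<m},\qquad\beta_\ell\in\mathbb R^d .$$
Let $B$ be the $m\times K$ matrix with entries $b_{\ell k}=\|\Pi_k\beta_\ell\|^2$. Parseval's identity gives
$$V_n=\|r\|^2,\qquad r=Bh .$$
The samples enter only through $p$ and $q$. Apart from statements about consistency, everything below holds for arbitrary fixed positive $p,q$.

Equation (1) reads
$$\Pi_k\dot\alpha=\tfrac12q_k(B^\top r)_k\,\Pi_k\alpha,\qquad \Pi_k\dot\beta_\ell=\tfrac12\tau r_\ell h_k\,\Pi_k\beta_\ell .\tag{3}$$
Put $W=\operatorname{diag}(q_k^2a_k)_{k<K}$ and $D=\operatorname{diag}(\sum_kb_{\ell k}h_k^2)_{\ell<m}$. Then $z=(h,B)$ solves the closed system
$$\dot h=-WB^\top r,\qquad\dot B=\tau\,B\circ(rh^\top),\tag{4}$$
and consequently
$$\dot r=Mr,\qquad M=\tau D-BWB^\top.\tag{5}$$

**Remark 1.** For a real filter, $|\widehat\beta_\ell|^2$ is an even function, and the even functions form a space of dimension $K$. Read literally, the basis hypothesis of Zhang (2022, Section 3.3) therefore cannot hold when $d\ge3$. Its natural replacement is $\operatorname{rank}B=K$. Theorem 3 proves that training produces this property.

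**Theorem 2.** *For every $m\ge1$, the equilibria are the points where $Bh=0$, and the Nash equilibria are the points where $\alpha\in\mathcal A_n$. Fix a constant $\tau>0$.*

1. *If $m\ge K$, an equilibrium with all $\beta_\ell\notin\mathcal A_0$ is a Nash equilibrium if and only if it is linearly stable.*
2. *If $m<K$, there are linearly stable non-Nash equilibria with $\alpha$ and all $\beta_\ell$ outside $\mathcal A_0$.*

*Proof.* Euler's identity gives $\langle\beta,\nabla_\beta V_n\rangle=4V_n$, so $V_n=0$ at every equilibrium. Conversely, a zero of $V_n\ge0$ is a critical point. By (2), a point is Nash exactly when $h=0$.

Write (3) as $\dot\theta=G(\theta)r(\theta)$, with $\theta=(\alpha,\beta)$. The calculation giving (5) shows that $(\partial_\theta r)G=M$. At an equilibrium, the linearization is $G\,\partial_\theta r$. It has the same nonzero eigenvalues as the symmetric matrix $M$. Linear stability is thus equivalent to $M\preceq0$, which holds when $h=0$.

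Suppose that $m\ge K$, $h\ne0$, $Bh=0$, and all entries of $B$ are positive. Then $D\succ0$ and $\operatorname{rank}B<K\le m$. A nonzero $v\in\ker B^\top$ satisfies $v^\top Mv=\tau v^\top Dv>0$. This proves part 1.

If $m<K$, choose $B$ of rank $m$ with positive entries, and choose $0\ne v\in\ker B$. Take $h=\varepsilon v$. For small $\varepsilon>0$, all $a_k=(p_k-h_k)/q_k$ are positive. Also $M\prec0$, because this holds at $\varepsilon=0$. ∎

## 4 Global convergence of gradient descent-ascent

We keep the convolutional discriminator. With $a_k^\circ=p_k/q_k$, define
$$\Phi(\alpha)=\sum_k\Big(a_k-a_k^\circ-a_k^\circ\log\frac{a_k}{a_k^\circ}\Big)\ge0,\qquad\Phi_0=\Phi(\alpha(0)).$$
This is the Bregman divergence associated with a squared parametrization (Amid and Warmuth, 2020). It also corresponds to the minimizing player's part of the Lyapunov function of Flokas et al. (2021).

**Lemma 1.** *If $\alpha(0)\notin\mathcal A_0$, the solution of (1) is global and bounded, and $cI\preceq W(t)\preceq CI$. Moreover,*
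$$\dot\Phi=-\|r\|^2,\qquad\int_0^\infty\|r\|^2dt\le\Phi_0,\qquad r(t)\to0.$$

*Proof.* By (3), each $a_k$ stays positive and $\dot a_k=q_ka_k(B^\top r)_k$. Hence $\dot\Phi=-h^\top B^\top r=-\|r\|^2$. The bound $\Phi\le\Phi_0$ confines each $a_k$ to a compact subset of $(0,\infty)$.

Next, $\frac d{dt}\|\beta\|^2=\tau\|r\|^2$, so $\|\beta(t)\|^2\le\|\beta(0)\|^2+\bar\tau\Phi_0$. The solution is therefore bounded and global. Finally, $\|r\|^2$ is integrable and has a bounded derivative, so it tends to zero. ∎

The lemma does not identify the limit, since $r$ also vanishes at every non-Nash equilibrium.

### 4.1 Square-integrable step-size ratio

**Assumption 1.** $\tau(t)\to0$ and $\int_0^\infty\tau(t)^2dt<\infty$.

For example, one may take $\tau(t)=\tau_0(1+t)^{-\kappa}$ with any $\tau_0>0$ and $\kappa>1/2$. The ratio may also equal $1$ on an arbitrarily long initial interval. We allow $\int\tau=\infty$, and the filters need not stay near their initial values.

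**Theorem 3.** *Under Assumption 1, for every $d,m\ge1$ and Lebesgue-almost every $(\alpha(0),\beta(0))$, the solution of (1) converges exponentially fast to an equilibrium at which*
$$\operatorname{rank}B=\min(m,K).$$
*This limit is a Nash equilibrium if and only if $m\ge\lfloor d/2\rfloor+1$.*

The proof rests on two propositions about system (4) on the open set
$$U=\{(h,B):h_k<p_k,\ b_{\ell k}>0\text{ for all }k,\ell\}\subset\mathbb R^{K+mK}.$$

**Proposition 1.** *Under Assumption 1, every solution starting in $U$ converges exponentially fast to a point of $U$ at which $r=0$.*

This is the central step, and it is proved in Appendix B. If convergence were slow, the distance from $B(t)$ to the matrices of its limiting rank would have to vanish. We construct a weighted version of this distance and show that it stays bounded away from zero.

**Proposition 2.** *Let $\mathcal M\subset U$ be a submanifold on which $r=0$ and $\operatorname{rank}B=s$. Assume either that $\tau(t)\to0$, or that $h=0$ on $\mathcal M$. If*
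$$\dim\mathcal M+s<K+mK,$$
*then the initial states whose solutions converge exponentially fast to a point of $\mathcal M$ form a null set.*

The proof, in Appendix C, uses the classical Lyapunov–Perron method. Excluding limits through the dimension of their stable sets follows Lee et al. (2016) and Daskalakis and Panageas (2018). Here the system is nonautonomous, and the unstable eigenvalues found in Theorem 2 disappear as $\tau\to0$.

*Proof of Theorem 3.* Outside a null set, $\alpha(0)$ and all $\beta_\ell(0)$ avoid $\mathcal A_0$. On this set the map $(\alpha,\beta)\mapsto z\in U$ is a submersion, so preimages of null sets are null. Proposition 1 and (3) give exponential convergence of $(\alpha,\beta)$ to an equilibrium.

The $m\times K$ matrices of rank $s$ form a manifold of codimension $(m-s)(K-s)$, and their kernels have dimension $K-s$. Hence
$$\mathcal M_s=\{(h,B)\in U:\operatorname{rank}B=s,\ Bh=0\}$$
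is a manifold with
$$\dim\mathcal M_s+s=K+mK-(m-s)(K-s).$$
Proposition 2 excludes every $s<\min(m,K)$ for almost every initialization.

If $m\ge K$, the limiting $B$ is therefore injective. Thus $h=0$, and the limit is Nash. If $m<K$, apply Proposition 2 to $\{(h,B)\in U:h=0,\ \operatorname{rank}B=m\}$. This manifold has dimension $mK$, and $mK+m<K+mK$. So $h\ne0$ at the limit for almost every initialization. ∎

The same threshold governs statistical consistency and the discrete-time algorithm.

**Corollary 1.** *Under Assumption 1, draw one initialization from a density, independently of the samples. Let $(\alpha_n,\beta_n)$ be the limit of (1) for $V_n$.*

1. *If $m\ge K$, then $(\alpha_n,\beta_n)$ is almost surely a Nash equilibrium for every $n$, and the sequence is consistent.*
2. *If $m<K$, it is almost surely non-Nash for every $n$, and $\|\Sigma_{\alpha_n}-\Sigma\|$ converges in probability to a strictly positive random variable.*
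3. *For each $n$, there is almost surely an $\eta_0>0$ such that discrete-time GDA with any step $0<\eta<\eta_0$ converges geometrically to an equilibrium. This equilibrium is Nash if and only if $m\ge K$.*

The proof is in Appendix D.

### 4.2 Constant step-size ratio

We now drop Assumption 1. The next theorem allows any bounded continuous ratio, in particular $\tau\equiv1$. Its last part uses the distribution of initial filters from the experiments of Zhang (2022). Set
$$\mu=\min_k\frac{p_k^2}{a_k^\circ+\Phi_0}.$$

**Theorem 4.**

1. *If $m<K$, the initializations from which (1) converges exponentially fast to a Nash equilibrium form a null set.*
2. *If $m\ge K$, then for almost every initialization there is $\tau_0>0$ such that (1) converges exponentially fast to a Nash equilibrium whenever $\bar\tau<\tau_0$.*
3. *There is an absolute constant $C$ with the following property. Let $\alpha(0)\notin\mathcal A_0$, and draw the $\beta_\ell(0)$ independently and uniformly from the unit sphere. If*
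$$m\ge Cd\,(1+\bar\tau\Phi_0),$$
*then with probability at least $1-C/m$, (1) converges exponentially fast to a Nash equilibrium, and*
$$\Phi(\alpha(t))\le\Phi_0\exp\Big(-\frac{\mu m}{Cd^2}\,t\Big)\quad\text{for all }t\ge0.$$

The proof is in Appendix E.

**Remark 2.** Suppose that $\alpha(0)\sim\mathcal N(0,I_d/d)$ and that $\mathbb E_n|\widehat X|^2/\mathbb E_n|\widehat Z|^2\le R_0$ at all frequencies. Then $da_k(0)$ is chi-squared with $d_k$ degrees of freedom, $da_k^\circ\le2R_0$, and $\sum_ka_k^\circ\le R_0$. The mean of $\Phi_0$ is thus bounded in terms of $R_0$ alone. For equal step sizes and any fixed success probability, $O(d)$ features suffice. Part 1 shows that this order is optimal.

## 5 Conclusion

Symmetry and the number of features play separate roles in this game. Among identifying quadratic families closed under translation, invariance of the features decides whether a consistent Nash equilibrium exists. One convolutional feature is enough for existence. Under Assumption 1, reaching the equilibrium from almost every initialization requires exactly $\lfloor d/2\rfloor+1$ or more.

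One case is not settled here. For a constant ratio and $m\ge K$, outside the ranges covered by Theorem 4, we have shown that the loss tends to zero and that non-Nash equilibria whose discriminator filters have no spectral zero are linearly unstable. We have not proved almost-everywhere convergence in that case. The obstacle is that $\int\tau\|r\|\,dt$ is no longer known to be finite.

## Appendix A. Proof of Theorem 1

Let $F_\alpha$ be the matrix of convolution by $\alpha$. Put $\Sigma_n=\mathbb E_nXX^\top$ and $\Gamma_n=\mathbb E_nZZ^\top$. By (2), $\alpha$ belongs to a Nash equilibrium exactly when
$$\operatorname{tr}(Q\Sigma_n)=\operatorname{tr}(QF_\alpha\Gamma_nF_\alpha^\top)\quad\text{for all }Q\in\mathcal L.\tag{6}$$

**1 implies 2.** The differences $\Sigma_\alpha-\Sigma_{\alpha'}$ fill the span of the $\Pi_k$. Since $\mathcal Q$ is identifying, the forms $Q\mapsto\operatorname{tr}(Q\Pi_k)$ are linearly independent on $\mathcal L$. Choose $Q_k\in\mathcal L$ with $\operatorname{tr}(Q_k\Pi_j)=\delta_{jk}$.

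For $n\ge d$, the matrices $\Sigma_n$ and $\Gamma_n$ are independent nondegenerate Wishart matrices. The pairs for which (6) is solvable are therefore dense among pairs of positive semidefinite matrices.

Fix $A\succeq0$. Take such pairs $(A_i,\Gamma^{(i)})\to(A,I)$, with solutions $\alpha_i$, and put $s_{ik}=|\widehat\alpha_i(\omega_k)|^2$. Since $\|F_{\alpha_i}\|^2=\max_ks_{ik}$, each $Q\in\mathcal L$ satisfies
$$\operatorname{tr}(QA_i)=\sum_ks_{ik}\operatorname{tr}(Q\Pi_k)+o(1)\max_ks_{ik}.$$
Taking $Q=\sum_kQ_k$ shows that the $s_{ik}$ are bounded. Along a subsequence they converge to numbers $s_k\ge0$ with
$$\operatorname{tr}(QA)=\sum_ks_k\operatorname{tr}(Q\Pi_k)\quad\text{for all }Q\in\mathcal L.$$

In particular, $\operatorname{tr}(Q_kA)=s_k\ge0$. As $A\succeq0$ is arbitrary, $Q_k\succeq0$. The relations $\operatorname{tr}(Q_k\Pi_j)=0$ for $j\ne k$ then force the range of $Q_k$ into $E_k$. Positive semidefinite matrices span the symmetric matrices, so the same identity gives
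$$Q=\sum_k\operatorname{tr}(Q\Pi_k)\,Q_k\quad\text{for all }Q\in\mathcal L.\tag{7}$$
Thus the $Q_k$ form the required basis.

**2 implies 3.** Almost surely $\operatorname{tr}(Q_k\Gamma_n)>0$. The filter defined by
$$\widehat\alpha(\pm\omega_k)=\big(\operatorname{tr}(Q_k\Sigma_n)/\operatorname{tr}(Q_k\Gamma_n)\big)^{1/2}$$
solves (6). Moreover, since $Q_k\succeq0$, every solution of (6) satisfies
$$\operatorname{tr}(Q_k\Sigma_n)=|\widehat\alpha(\omega_k)|^2\operatorname{tr}(Q_k)(1+\varepsilon_k),\qquad|\varepsilon_k|\le\|\Gamma_n-I\|.$$
The law of large numbers now gives $|\widehat\alpha(\omega_k)|^2\to|\widehat{\bar\alpha}(\omega_k)|^2$, which is consistency. Clearly 3 implies 1.

**Translation invariance.** Suppose that $\mathcal L$ is stable under the shift and that the three conditions hold. Conjugation by the shift preserves each $\operatorname{tr}(Q\Pi_k)$. By (7), it fixes every $Q\in\mathcal L$.

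Conversely, invariant quadratic forms are combinations of the $\Pi_k$. An identifying family of such forms spans all of them, so condition 2 holds with $Q_k=\Pi_k$. ∎

## Appendix B. Proof of Proposition 1

Constants in this proof may depend on the trajectory, but not on time.

**Step 1: convergence of $B$.** By (4) and Lemma 1, $|\frac d{dt}\log b_{\ell k}|\le C\tau\|r\|$. The Cauchy–Schwarz inequality gives
$$\int_0^\infty\tau\|r\|\,dt<\infty.\tag{8}$$
Hence $B(t)$ converges to a matrix $B_\infty$ with positive entries. Let $s\ge1$ be its rank. Since $\|\dot z\|\le C\|r\|$ and the $a_k$ are bounded below, it suffices to prove that $r$ decays exponentially.

If $s=\min(m,K)$, the smallest nonzero singular value of $B(t)$ is bounded below for large $t$. As $r\in\operatorname{range}B$ and $\tau\to0$, we get $r^\top Mr\le-c\|r\|^2$ for large $t$, and (5) gives the result.

Assume from now on that $s<\min(m,K)$. Permute rows and columns so that the upper left $s\times s$ block of $B_\infty$ is invertible. For large $t$, use the corresponding blocks of $B(t)$ to define
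$$L=\begin{pmatrix}-B_{21}B_{11}^{-1}&I\end{pmatrix},\qquad R=\begin{pmatrix}-B_{11}^{-1}B_{12}\\ I\end{pmatrix},\qquad S=LBR=B_{22}-B_{21}B_{11}^{-1}B_{12}.$$
The matrices $L$ and $R$ are bounded, and $S\to0$ because $B_\infty$ has rank $s$. We have
$$LB=\begin{pmatrix}0&S\end{pmatrix},\qquad BR=\begin{pmatrix}0\\ S\end{pmatrix}.$$
The identity blocks of $L$ and $R$ are constant, so $\dot LBR=LB\dot R=0$. Therefore
$$\dot S=\tau\,L\big(B\circ(rh^\top)\big)R.\tag{9}$$

**Step 2: a dichotomy for the residual.** Let $\bar B$ be obtained by subtracting $S$ from the lower right block of $B$. It has rank $s$, its range is $\ker L$, and $\bar B\to B_\infty$. Let $P$ be the orthogonal projector onto this range. It is a smooth function of $B$ near $B_\infty$, so $\dot P=O(\tau)$. Put
$$x=\|Pr\|,\qquad y=\|(I-P)r\|,\qquad\varepsilon=\tau+\|S\|,$$
and note that $\varepsilon\to0$.

We have $M=-\bar BW\bar B^\top+O(\varepsilon)$. The symmetric matrix $\bar BW\bar B^\top$ vanishes on $\ker P$. For some $\gamma>0$ and all large $t$, it is at least $2\gamma P$. Differentiating $Pr$ and $(I-P)r$ gives, for almost every large $t$,
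$$\dot x\le-2\gamma x+C_1\varepsilon(x+y),\qquad|\dot y|\le C_1\varepsilon(x+y).\tag{10}$$
If $y\le x$ for all large $t$, then eventually $\dot x\le-\gamma x$, and $r$ decays exponentially.

Otherwise there are arbitrarily large times $T$ with $x(T)<y(T)$. We show that this is impossible.

**Step 3: estimates in the second case.** Choose such a $T$ with $4C_1\varepsilon\le\gamma$ on $[T,\infty)$. As long as $x<y$, we have $|\dot y|\le2C_1\varepsilon y$, so $y$ cannot reach zero in finite time. During this time the ratio $\lambda=x/y$ satisfies
$$\dot\lambda\le-2\gamma\lambda+4C_1\varepsilon.\tag{11}$$
Thus $\lambda\le\max(\lambda(T),1/2)<1$, and the inequality $x<y$ persists for all $t\ge T$. Equation (11) then also gives $\lambda\to0$.

Since $(I-P)\bar B=0$, we have $y=\|(I-P)(B-\bar B)h\|\le C\|S\|$. Hence
$$0<\|r\|\le C\|S\|.\tag{12}$$
By (9), $\|\dot S\|\le C\tau\|S\|$. After increasing $T$, this gives
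$$\|S(u)\|\le e^{\gamma(t-u)}\|S(t)\|\quad\text{for }T\le u\le t.$$
Integrating (11) and using this bound, we obtain
$$\lambda(t)\le\zeta(t)+C\|S(t)\|,\qquad \zeta(t)=e^{-2\gamma(t-T)}+4C_1\int_T^te^{-2\gamma(t-u)}\tau(u)\,du.\tag{13}$$
Young's convolution inequality and Assumption 1 show that $\zeta\in L^2(T,\infty)$.

**Step 4: a weighted norm of $S$.** On $(m-s)\times(K-s)$ matrices, with the Frobenius inner product, define
$$\mathcal H(Y)=L\big(B\circ(L^\top YR^\top)\big)R.$$
This operator is self-adjoint and bounded uniformly in time. The lower right block of $L^\top YR^\top$ is $Y$, and the entries of $B$ are bounded below. Therefore
$$\langle Y,\mathcal H(Y)\rangle=\sum_{\ell,k}b_{\ell k}(L^\top YR^\top)_{\ell k}^2\ge c\,\langle Y,Y\rangle.$$
It follows that
$$\Psi=\langle S,\mathcal H^{-1}(S)\rangle$$
is comparable to $\|S\|^2$. Since $\mathcal H$ is a smooth function of $B$, we also have $\frac d{dt}\mathcal H^{-1}=O(\tau\|r\|)$.

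Split $r=(r^{(1)},r^{(2)})$ and $h=(h^{(1)},h^{(2)})$ after their first $s$ coordinates. Direct calculation gives
$$Sh^{(2)}=Lr,\qquad h-Rh^{(2)}=(B_{11}^{-1}r^{(1)},0)=O(\|r\|).$$
The linear map $v\mapsto v-L^\top v^{(2)}$ vanishes on $\operatorname{range}L^\top=\ker P$. Hence
$$r-L^\top r^{(2)}=O(x).$$
Substituting the last two estimates into (9) yields
$$\dot S=\tau\,\mathcal H\big(r^{(2)}h^{(2)\top}\big)+O\big(\tau(x+\|r\|^2)\big).$$
Consequently,
$$\dot\Psi\ge2\tau\,r^{(2)\top}Sh^{(2)}-C\tau\|S\|(x+\|r\|^2)-C\tau\|r\|\Psi.\tag{14}$$

Because $x\le\lambda\|r\|$ and $\lambda\to0$, for large $t$ we have
$$r^{(2)\top}Sh^{(2)}=\langle L^\top r^{(2)},r\rangle=\|r\|^2+O(x\|r\|)\ge\tfrac12\|r\|^2.$$
By (12) and (13),
$$\|S\|(x+\|r\|^2)\le\zeta\|r\|\|S\|+C\|r\|\Psi.$$
Insert these bounds into (14) and complete the square in $\|r\|$:
$$\dot\Psi\ge\tau\|r\|^2-C\tau\zeta\|r\|\|S\|-C\tau\|r\|\Psi\ge-C\big(\tau\zeta^2+\tau\|r\|\big)\Psi.$$

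The coefficient on the right is integrable, by (8) and because $\zeta\in L^2$. Also $\Psi>0$ by (12). Grönwall's inequality bounds $\Psi$ away from zero, which contradicts $S\to0$. Hence the first case of Step 2 holds. ∎

## Appendix C. Proof of Proposition 2

Write (4) as $\dot z=G(t,z)r(z)$. The maps $G$ and $M$ are locally bounded and locally Lipschitz in $z$, uniformly in $t$. By taking a countable union, it suffices to fix $\gamma>0$ and treat solutions with $\|r(t)\|=O(e^{-\gamma t})$.

Fix $z_*\in\mathcal M$. Let $M_*=-B_*W_*B_*^\top$, and let $P_*$ be the orthogonal projector onto its range, which has dimension $s$. Choose $\kappa\in(0,\gamma)$ with $M_*\preceq-2\kappa P_*$.

Let $\delta>0$. Under either hypothesis of the proposition, there are an open ball $\mathcal O$ around $z_*$ and a time $T_0$ such that
$$\|M(t,z)-M_*\|\le\delta\quad\text{for }z\in\mathcal O,\ t\ge T_0.$$
We take $\mathcal O$ inside a fixed compact ball of $U$, so the constants below do not depend on $\delta$.

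For an integer $T\ge T_0$, let $\mathcal F_T$ be the family of solutions that converge to a point of $\mathcal M$ and satisfy
$$z(t)\in\mathcal O,\qquad\|r(t)\|\le\delta e^{-\kappa(t-T)}\qquad\text{for all }t\ge T.$$
Every solution under consideration whose limit lies in $\mathcal M\cap\mathcal O$ belongs to $\mathcal F_T$ for large $T$.

Let $\Delta$ denote the difference between two members of $\mathcal F_T$. The quantities
$$u=\sup_{t\ge T}e^{\kappa(t-T)}\|\Delta r(t)\|,\qquad v=\sup_{t\ge T}\|\Delta z(t)\|$$
are finite. Integrating $\dot z=Gr$ backwards from infinity gives
$$v\le\|\Delta z(\infty)\|+Cu+C\delta v.\tag{15}$$

By (5), $\Delta\dot r=M_*\Delta r+\xi$, where $\|\xi(t)\|\le C\delta(u+v)e^{-\kappa(t-T)}$. Since $\Delta r\to0$,
$$\Delta r(t)=e^{M_*(t-T)}P_*\Delta r(T)+\int_T^te^{M_*(t-t')}P_*\xi(t')\,dt'-\int_t^\infty(I-P_*)\xi(t')\,dt'.$$
It follows that
$$u\le\|P_*\Delta r(T)\|+C\delta(u+v).\tag{16}$$
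For small enough $\delta$, (15) and (16) imply
$$\|\Delta z(T)\|\le v\le C\big(\|\Delta z(\infty)\|+\|P_*\Delta r(T)\|\big).$$

Thus $\{z(T):z\in\mathcal F_T\}$ is a Lipschitz image of a subset of $\mathcal M\times\operatorname{range}P_*$. Its Hausdorff dimension is at most $\dim\mathcal M+s<K+mK$, so it is null. The flow map $z(0)\mapsto z(T)$ is a diffeomorphism onto its image, so the corresponding initial states also form a null set. Countably many balls $\mathcal O$ cover $\mathcal M$, and a union over these balls and over $T$ completes the proof. ∎

## Appendix D. Proof of Corollary 1

Theorem 3, Fubini's theorem and the consistency of $\mathcal A_n$ give part 1 and the first assertion of part 2. The remaining assertions follow from a trapping argument.

Fix positive $p,q$ and a solution $\theta=(\alpha,\beta)$ converging to an equilibrium $\theta_*$ with $\operatorname{rank}B_*=\min(m,K)$. Recall that $r\in\operatorname{range}B$ and $\tau\to0$. There are therefore a ball $\mathcal O$ around $\theta_*$, a neighbourhood of $(p,q)$, and constants $T_0,\gamma>0$ such that, on these neighbourhoods and for $t\ge T_0$,
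$$r^\top Mr\le-\gamma\|r\|^2,\qquad\|\dot\theta\|\le C\|r\|.$$
A solution which is in $\mathcal O$ at a time $T\ge T_0$ thus travels a further distance of at most $C\|r(T)\|/\gamma$ while it remains in $\mathcal O$.

Take $T$ large, and then perturb $(p,q)$ by a sufficiently small amount. By continuous dependence on $[0,T]$, the perturbed $\theta(T)$ and $r(T)$ are as close as desired to $\theta_*$ and $0$. The perturbed solution then stays in $\mathcal O$ and converges to a point as close as desired to $\theta_*$. Hence the limit is continuous at $(p,q)$.

Apply this to the population values $p_k=d|\widehat{\bar\alpha}(\omega_k)|^2$ and $q_k=d^2/d_k$, which are the limits of the empirical values. For $m<K$ and almost every initialization, Theorem 3 gives a limit with $\operatorname{rank}B_*=m$ and $h_*\ne0$. For these values of $p,q$, the condition $h_*\ne0$ means $\Sigma_{\alpha_*}\ne\Sigma$. Continuity gives $\alpha_n\to\alpha_*$ in probability, which proves part 2.

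For part 3, keep $(p,q)$ fixed. An Euler step taken in $\mathcal O$ after time $T_0$ satisfies
$$r_{j+1}=r_j+\eta Mr_j+O(\eta^2\|r_j\|^2),\qquad\|\theta_{j+1}-\theta_j\|\le C\eta\|r_j\|,$$
where $j$ counts iterations. For small $\eta$, this gives $\|r_{j+1}\|\le(1-\gamma\eta/2)\|r_j\|$. The Euler scheme converges to the flow on $[0,T]$ as $\eta\to0$. The same trapping argument therefore gives geometric convergence to an equilibrium arbitrarily close to $\theta_*$.

If $m\ge K$, this equilibrium has $\operatorname{rank}B=K$, and hence $h=0$. If $m<K$, it has $h\ne0$ because $h_*\ne0$. ∎

## Appendix E. Proof of Theorem 4

**Part 1.** We may assume that $z(0)\in U$. Exponential convergence to a Nash equilibrium makes $\|r\|$ integrable, so the limit lies in $U$ by (4). Apply Proposition 2 to the manifolds $\{(h,B)\in U:h=0,\ \operatorname{rank}B=s\}$. Each has dimension at most $mK$, and $s\le m<K$.

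For the other two parts we use a deterministic criterion. Keeping a Gram matrix nondegenerate by bounding the motion of the parameters is a standard argument for wide networks (Du et al., 2019). In the version below, a limited number of rows may move far.

**Lemma 2.** *Let $\alpha(0)\notin\mathcal A_0$, and let $\Lambda$ be the largest column norm of $B(0)$. Suppose that $\sigma>0$ and an integer $j\ge1$ have the following property: after deleting any set of fewer than $j$ rows from $B(0)$, the remaining matrix $B'$ satisfies $\|B'v\|\ge\sigma\|v\|$ for all $v$. If*
$$\bar\tau\Phi_0<\frac{\sigma^2\sqrt j}{8\Lambda},$$
*then $\Phi(\alpha(t))\le\Phi_0e^{-\mu\sigma^2t/4}$, and (1) converges exponentially fast to a Nash equilibrium.*

*Proof.* Set $\kappa=\sigma/(4\Lambda)\le1/4$ and $\nu_\ell(t)=\int_0^t\tau|r_\ell|\,\|h\|\,dt'$. By (4),
$$b_{\ell k}(t)=b_{\ell k}(0)e^{y_{\ell k}(t)},\qquad y_{\ell k}(t)=\int_0^t\tau r_\ell h_k\,dt',\qquad\sum_ky_{\ell k}^2\le\nu_\ell^2.$$

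Suppose that $\|\nu(t)\|\le\kappa\sqrt j$. Then fewer than $j$ rows have $\nu_\ell>\kappa$. For every other row, $|e^{y_{\ell k}}-1|\le2|y_{\ell k}|$, and the Cauchy–Schwarz inequality gives
$$\big|\big((B(t)-B(0))v\big)_\ell\big|^2\le4\kappa^2\sum_kb_{\ell k}(0)^2v_k^2 .$$
Summing over these rows, we obtain
$$\|B(t)v\|\ge(\sigma-2\kappa\Lambda)\|v\|=\tfrac\sigma2\|v\|.\tag{17}$$

If (17) holds on $[0,t]$, Lemma 1 gives
$$\|\nu(t)\|\le\int_0^t\tau\|r\|\|h\|\,dt'\le\frac{2\bar\tau\Phi_0}{\sigma}<\kappa\sqrt j .$$
By continuity, $\|\nu\|$ never reaches $\kappa\sqrt j$. So (17) holds for all $t$.

Let $\psi(\rho)=\rho-1-\log\rho$. We claim that $(1-\rho)^2\ge\psi/(1+\psi)$. For $\rho\ge1$, this follows from $\psi\le(\rho-1)^2$. For $\rho=1-u<1$, it follows from
$$\psi=\sum_{i\ge2}\frac{u^i}{i}\le\frac{u^2}{1-u^2}.$$
Applying the claim to $\rho=a_k/a_k^\circ$ and using $\Phi\le\Phi_0$ gives $\|h\|^2\ge\mu\Phi$. Hence $\dot\Phi\le-\mu\sigma^2\Phi/4$.

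The $a_k$ are bounded, so also $\|h\|^2\le C\Phi$. Thus $h$ and $r$ decay exponentially, and so do the velocities in (3). ∎

**Part 2.** If $m\ge K$, then $B(0)$ has rank $K$ for almost every initialization. Apply Lemma 2 with $j=1$.

**Part 3.** We verify the hypothesis of Lemma 2 by the small-ball method of Koltchinskii and Mendelson (2015). All constants below are absolute.

A row $b$ of $B(0)$ has the law of $\chi/\|\xi\|^2$, where $\xi\sim\mathcal N(0,I_d)$ and $\chi_k=\|\Pi_k\xi\|^2$. The $\chi_k$ are independent chi-squared variables with one or two degrees of freedom.

For a unit vector $v$, the variable $Y=\langle\chi,v\rangle$ has variance at least $2$ and fourth central moment at most $C$. Hence $\mathbb EY^4\le C(\mathbb EY^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(|Y|\ge1)\ge2c_0$ for some $c_0>0$. Markov's inequality gives $\mathbb P(\|\xi\|^2>d/c_0)\le c_0$. Therefore
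$$\mathbb P\big(|\langle b,v\rangle|\ge c_0/d\big)\ge c_0.$$

The sets $\{b:|\langle b,v\rangle|\ge c_0/d\}$ are unions of two half-spaces, so they form a class of VC dimension at most $CK$. For such a class, the expected largest deviation between empirical and true frequencies is at most $C\sqrt{K/m}$ (Vershynin, 2018, Theorem 8.3.23). Combine this with the bounded differences inequality. For $m\ge Cd$, with probability at least $1-e^{-cm}$, every unit $v$ has at least $c_0m/2$ rows satisfying $|\langle b,v\rangle|\ge c_0/d$. On this event we may take
$$j=\lceil c_0m/4\rceil,\qquad\sigma^2=\frac{c_0^3\,m}{4d^2}.$$

It remains to bound $\Lambda$. The direction and the norm of $\xi$ are independent, so
$$\mathbb E(d\,b_k)^8=\frac{d^8\,\mathbb E\chi_k^8}{\mathbb E\|\xi\|^{16}}\le C.$$
The fourth-moment bound for sums of independent variables now gives
$$\mathbb P\Big(\sum_\ell d^2b_{\ell k}(0)^2>Cm\Big)\le\frac{C}{m^2}.$$
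A union bound over the $K\le m$ columns yields $\Lambda\le C\sqrt m/d$ with probability at least $1-C/m$.

On the intersection of the two events, $\sigma^2\sqrt j/(8\Lambda)\ge cm/d$. This exceeds $\bar\tau\Phi_0$ when the constant in the theorem is large enough. Lemma 2 then gives the convergence and the stated rate. ∎
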